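# Quantum Nonlinear Properties from Fewer Samples and Fewer Measurement Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Qin, Yang and Zhou showed that $\operatorname{tr}(O\rho^t)$ can be estimated from one measurement basis chosen without knowledge of $O$. At fixed accuracy they use $O(d^{1-1/t}B^{1/t})$ copies, where $d$ is the dimension and $B$ bounds the squared Hilbert–Schmidt norm of the traceless part of $O$. We reduce this to $O(d^{1-1/t}+B)$ and prove that this rate is optimal among non-adaptive, observable-independent single-copy protocols. We also determine the optimal cost of estimating all orders up to $t$ at every small accuracy $\epsilon$. The result is tight up to constants when $B$ bounds the rank or trace norm, and up to a factor $\log(1/\epsilon)$ in general. At high precision we reduce the number of settings quadratically, or halve the number of ancillary qubits, and show that no sample-optimal protocol does better.

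---

The quantities $p_t=\operatorname{tr}(\rho^t)$ and $\operatorname{tr}(O\rho^t)$ are the basic inputs to virtual cooling, virtual distillation and principal component estimation. It is especially useful to obtain them from single-copy measurements that do not depend on $O$. One data set then serves observables chosen later, as in classical shadow estimation [2]. Such an experiment has two costs: the number $N$ of copies and the number $N_U$ of measurement settings.

To our knowledge, the best guarantee for this task is the main theorem of Li et al. [1] on collision-based nonlinear estimation (CBNE). Let $O_0$ be the traceless part of $O$. Assume $\|O\|\le1$ and $\operatorname{tr}(O_0^2)\le B$, where $1\le B\le d$, and put $\Xi=B/(d\epsilon^2)$. Using unitary $2(t+1)$-designs, CBNE estimates all orders up to $t$ within $\epsilon$ with

$$N=O\big(d\max\{\Xi^{1/t},\Xi\}\big),\qquad N_U=O(\max\{1,\Xi\}).\tag{1}$$

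Liu [3] has since proved that $d^{1-1/t}$ is the optimal non-adaptive cost of $p_t$ at fixed accuracy. That work also finds the optimal adaptive cost, and extends it to $\operatorname{tr}(O\rho^t)$ through filters built from $O$. These results do not settle the cost of keeping the experiment independent of $O$.

Here we improve both bounds in Eq. (1) polynomially and prove lower bounds for both resources. The experiment still consists of repeated measurements in random bases. The gains come from the postprocessing.

*Compressing the observable*—CBNE estimates $\operatorname{tr}(O\rho^k)$ from $k$-fold collisions among the outcomes. There are about $N^k/d^{k-1}$ of these, and it needs $B/\epsilon^2$. Collisions of lower order are much more frequent, and we use them to shrink the observable first. For every projector $Q$,

$$\operatorname{tr}(Q\rho^{k+1})=\operatorname{tr}\big(\rho\,\rho^{k/2}Q\rho^{k/2}\big)\le\|Q\rho^kQ\|.\tag{2}$$

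At most $\epsilon^{-1/k}$ eigenvalues of $\rho^k$ exceed $\epsilon$. Suppose the $k$-fold collisions have located the heavy directions of $\rho^k$ within the support of $O$, and let $Q$ project onto the rest of that support. By Eq. (2), the block $QOQ$ is negligible at all higher orders. What remains has rank at most $2\epsilon^{-1/k}$, and the step can be repeated. This leads to the rate

$$N_*(B)=\max_{1\le k\le t}\;d^{1-1/k}\Big(\frac{R_k}{\epsilon^2}\Big)^{1/k},\qquad R_1=B,\quad R_k=\min\{B,\epsilon^{-1/(k-1)}\}\ \ (k\ge2).\tag{3}$$

*Performance guarantees*—Let $\mathcal O_2(B)$ be the class treated in Ref. [1], consisting of Hermitian $O$ with $\|O\|\le1$ and $\operatorname{tr}(O_0^2)\le B$. Let $\mathcal O_1(B)$ be the subclass in which $\|O-aI\|_1\le B$ for some $a\in[-1,1]$. It contains every observable of norm at most one and rank at most $B$.

**Theorem 1.** *Fix $t\ge2$ and a success probability less than one. There is $c_0>0$ such that the following holds for all $d\ge2$, $1\le B\le d$ and $0<\epsilon<1$. Measuring a total of $N$ copies of any state $\rho$ in $N_U$ independent Haar-random bases yields $\epsilon$-accurate estimates of all of $p_2,\dots,p_t$ and $\operatorname{tr}(O\rho),\dots,\operatorname{tr}(O\rho^t)$, with these resources.*

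*(a) If $\Xi\le c_0$, then $N_U=1$ and*

$$N=O\big(N_*(B)\big)\ \text{ for }O\in\mathcal O_1(B),\qquad N=O\big(N_*(B\log_2\tfrac2\epsilon)\big)\ \text{ for }O\in\mathcal O_2(B).$$

*(b) If $\Xi>c_0$, then for $O\in\mathcal O_2(B)$,*

$$N_U=O\big(\min\{\sqrt\Xi,\,d\}\big),\qquad N=O(B/\epsilon^2).$$

The proof is in Secs. S2 and S3 of the Supplementary Material. We note three consequences.

**First**, at fixed accuracy the sample cost on the whole class $\mathcal O_2(B)$ is $O(d^{1-1/t}+B)$. For $t=2$ and $B=\sqrt d$, it falls from $d^{3/4}$ to $d^{1/2}$. For $t=3$ and $B=d^{2/3}$, it falls from $d^{8/9}$ to $d^{2/3}$. Since $R_k\le B$, the rate $N_*(B)$ never exceeds that of Eq. (1). The original estimator also remains available on the same data, so the logarithm in (a) never forces a loss.

**Second**, at high precision the number of settings falls from $\Xi$ to $\sqrt\Xi$, with the same order of sample cost. Half of the bases produce a rough estimate of $\rho$. This estimate cancels most of the basis-to-basis fluctuation in the other half.

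**Third**, the settings in (b) can be merged into one. Take $N_U$ to be a power of two, prepare $\log_2N_U$ ancillas in $|+\rangle$, let them control the choice of basis, and measure everything. This takes at most $\frac12\log_2\Xi+O(1)\le\log_2(1/\epsilon)+O(1)$ ancillas, half the number in Ref. [1].

*Lower bounds*—Call a protocol *oblivious* if it chooses $N$ single-copy POVMs in advance, possibly at random, independently of $\rho$ and $O$. Its postprocessing is arbitrary and may use $O$. It must succeed with probability at least $2/3$ for each pair $(\rho,O)$. In the next two theorems, $d$ is larger and $\epsilon$ is smaller than constants depending only on $t$.

**Theorem 2.** *An oblivious protocol that estimates $\operatorname{tr}(O\rho),\dots,\operatorname{tr}(O\rho^t)$ within $\epsilon$, for all projectors $O$ of rank at most $B$, needs $N=\Omega(N_*(B))$ copies.*

**Theorem 3.** *Suppose an oblivious protocol estimates $\operatorname{tr}(O\rho)$ within $\epsilon$ for all projectors $O$ of rank at most $B$. If it uses $N\ge d$ copies and $N_U$ projective settings, each with $n_a$ ancillary qubits, then*

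$$N_U2^{n_a}=\Omega\big(\min\{d,\ \Xi\sqrt{d/N}\}\big).$$

*In particular, $\Xi\ge1$ and $N=O(B/\epsilon^2)$ imply $N_U2^{n_a}=\Omega(\min\{d,\sqrt\Xi\})$.*

Both are proved in Sec. S5.

*Conclusion*—Equation (3) is the optimal oblivious sample cost on $\mathcal O_1(B)$. It is also optimal on $\mathcal O_2(B)$ when $\epsilon$ is fixed or $\Xi>c_0$. In the remaining case a gap of at most $O(\log(1/\epsilon))$ is left open. Theorem 1 assumes Haar-random bases, and our versions for unitary designs in the End Matter lose some additional factors. The postprocessing involves diagonalization or convex optimization, so it is heavier than collision counting. Whether shallow circuits attain the same rates remains open.

## End Matter

*Comparison with previous works*—The table omits constant factors, and additive constants in its last row. Each entry in the last column is matched by Theorem 2 or 3.

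| Resource and regime | CBNE [1] | This work |
|---|---|---|
| Copies, fixed small $\epsilon$ | $d^{1-1/t}B^{1/t}$ | $d^{1-1/t}+B$ |
| Copies, $t=2$, $\Xi\le c_0$, rank $\le B$ | $\sqrt{dB}/\epsilon$ | $B/\epsilon^2+\sqrt{d\min\{B,1/\epsilon\}}/\epsilon$ |
| Settings at optimal $N$, $\Xi\ge1$ | $\Xi$ | $\min\{\sqrt\Xi,d\}$ |
| Ancillas for one setting at optimal $N$, $\Xi\ge1$ | $\log_2\Xi$ | $\log_2\min\{\sqrt\Xi,d\}$ |

When $O$ is known before the experiment, Du et al. [4] estimate $\operatorname{tr}(O\rho^2)$ with $O(\sqrt d)$ copies at fixed accuracy. Liu [3] obtains $\Theta(d^{h/(h+1)})$, with $h=\lceil\log_2t\rceil$, for adaptive protocols. Both methods tailor the measurements to $O$. For purity, collision estimators are analyzed in Refs. [5, 6], using order $\max\{1,1/(d\epsilon^2)\}$ bases. Reuse of bases for linear estimation is studied in Ref. [7]. The $\Theta(d^2)$ basis count of Ref. [8] concerns a different requirement, namely an optimal shadow norm for all observables with one fixed family of bases.

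Several of our tools come from earlier work. The collision weights and their polynomial inversion are those of Ref. [1]. Subtracting a reference state is the method of common randomized measurements [9], and the resulting square-root saving is analogous to that of Hutch++ [10]. Our reference state is obtained by methods from low-rank recovery [11, 12]. Lemma S1 is the unitary version of a Brascamp–Lieb inequality from Ref. [13].

The lower bounds use Liu's interpolation between Gaussian ensembles, including the cutoff and the orthogonality argument [3]. We add ensembles in which part of the Gaussian matrix is revealed through $O$. This produces the factors $R_k$.

*Complete single-setting algorithm*—For a Hermitian matrix $\tau$, define

$$\sum_{i\ge0}h_i(\tau)z^i=\exp\sum_{j\ge1}\frac{\operatorname{tr}(\tau^j)}jz^j,\qquad \Gamma_i(\tau)=\sum_{l=1}^ih_{i-l}(\tau)\,\tau^l .$$

Write $h_i=h_i(\rho)\in[0,1]$ and $\Gamma_i=\Gamma_i(\rho)$, so that $\|\Gamma_i\|_1\le i$. Define $\alpha_i$ by $\sum_i\alpha_iz^i=(\sum_ih_iz^i)^{-1}$. Comparing generating functions gives

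$$\rho^k=\sum_{i=1}^k\alpha_{k-i}\Gamma_i .\tag{4}$$

For indices up to $t$, both $\alpha_i$ and $p_i$ are fixed polynomials in $h_1,\dots,h_t$.

For $\mathcal O_1(B)$, put $B_*=B$ and take $a$ from the definition of the class. For $\mathcal O_2(B)$, put $B_*=B\log_2(2/\epsilon)$ and $a=\operatorname{tr}(O)/d$. Let $\lambda=N_*(B_*)/d$ and $n_{\max}=\lceil C\log(2/\epsilon)\rceil$, with $C$ a large constant.

**Algorithm 1** (for $\lambda\le1$).

1. Draw a Haar-random basis $u_1,\dots,u_d$. Measure a Poisson number of copies, with mean $\lambda d$. Let $n_b$ count outcome $b$, and put $w_{i,b}=\lambda^{-i}\binom{n_b}i$.
2. Split the labels into fixed groups $\mathcal S_0,\dots,\mathcal S_t$ whose sizes differ by at most one. Let $\hat h_i$ be the average of $w_{i,b}$ over $\mathcal S_0$, clipped to $[0,1]$. Compute $\hat\alpha_i$ and $\hat p_i$ from these values.
3. For $1\le k\le t$, form
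$$T_k=\frac d{|\mathcal S_k|}\sum_{b\in\mathcal S_k}u_bu_b^\dagger,\qquad \hat M_k=\frac1{|\mathcal S_k|}\sum_{b\in\mathcal S_k}\sum_{i=1}^k\hat\alpha_{k-i}\,w_{i,b}\,(d\,u_bu_b^\dagger-T_k).$$
Define $\tilde M_k$ in the same way from $\tilde w_{i,b}=w_{i,b}\mathbf 1\{n_b\le n_{\max}\}$.
4. Receive $O$. For $0\le j\le\lceil\log_2(1/\epsilon)\rceil$, let $\Pi_j$ project onto the eigenvalues of $O-aI$ with modulus in $(2^{-j},2^{1-j}]$. Put $L_{j,1}=\Pi_j(O-aI)$.
5. For $k=1,\dots,t-1$ and each $j$, compress $\tilde M_k$ to the support of $L_{j,k}$. Let $Q$ project onto the part of that support orthogonal to the top $\lfloor\epsilon^{-1/k}\rfloor$ eigenvectors, with $Q=0$ if there are fewer. Put $L_{j,k+1}=L_{j,k}-QL_{j,k}Q$.
6. Output $\hat p_k$ and $\hat o_k=a\hat p_k+\sum_j\operatorname{tr}(L_{j,k}\hat M_k)$.

*Estimation with unitary designs*—Both improvements persist for designs, as proved in Sec. S4.

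**Proposition 1.** *(i) If $\Xi\ge\log d$, the $2(t+1)$-designs of Ref. [1] suffice on $\mathcal O_2(B)$ with $N=O(B/\epsilon^2)$ and $N_U=O(\sqrt{\Xi\log d})$.*

*(ii) Let $p=O(\log d)$ be a positive even integer. Draw $V$ on $\mathbb C^d$ and $V_k$ on $\mathbb C^{\mathcal S_k}$ independently from $p(t+1)$-designs. With the single measurement unitary $(\bigoplus_kV_k)V$, Theorem 1(a) holds with $N$ multiplied by $d^{2/p}\operatorname{polylog}d$.*

### References

[1] Z. Li, D. Chen, D. Qin, Y. Yang and Y. Zhou, *Quantum nonlinear properties from a single measurement setting*, arXiv:2605.09958.

[2] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] Z. Liu, *Optimal single-copy estimation of quantum state moments: the power of adaptivity*, arXiv:2609.37781.

[4] Z. Du, Y. Tang, A. Elben, I. Roth, J. Eisert and Z. Liu, arXiv:2505.09206.

[5] A. Anshu, Z. Landau and Y. Liu, *Distributed quantum inner product estimation*, STOC 2022.

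[6] J. Lee and C. Wadhwa, arXiv:2609.40248.

[7] J. Helsen and M. Walter, arXiv:2212.06240; Y. Zhou and Q. Liu, arXiv:2212.11068.

[8] Z. Yang, D. Chen and H. Zhu, arXiv:2606.20003.

[9] B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill and A. Elben, arXiv:2304.12292.

[10] R. Meyer, C. Musco, C. Musco and D. Woodruff, *Hutch++: optimal stochastic trace estimation*, SOSA 2021.

[11] V. Voroninski, arXiv:1309.7669; T. Cai and A. Zhang, Ann. Statist. **43**, 102 (2015).

[12] F. Brandão, R. Kueng and D. Stilck França, arXiv:2009.08216.

[13] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey, arXiv:0907.2858; E. Carlen, E. Lieb and M. Loss, J. Geom. Anal. **14**, 487 (2004).

[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] S. Arora and S. Kale, J. ACM **63**, 12 (2016).

# Supplementary Material

## S1. Preliminaries

Constants, including those hidden in $\lesssim$, depend only on $t$ and the fixed success probability. We write $X_0$ for the traceless part of $X$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms.

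For the upper bounds it suffices to prove error $O(\epsilon)$ for small $\epsilon$, with the cases divided at $\Xi=1$. Rescaling $\epsilon$ then gives the stated results. Poisson sampling is turned into a fixed budget by aborting when the total number of copies exceeds a large constant times its mean.

Let $u$ be a uniformly random unit vector in $\mathbb C^d$, and let $d^{\overline i}=d(d+1)\cdots(d+i-1)$. The moment $\mathbb E(uu^\dagger)^{\otimes i}$ is the sum of all permutation operators divided by $d^{\overline i}$. Sorting permutations by their cycles gives

$$\mathbb E\frac{(u^\dagger\tau u)^i}{i!}=\frac{h_i(\tau)}{d^{\overline i}},\qquad \mathbb E\Big[\frac{(u^\dagger\tau u)^i}{i!}\Big(uu^\dagger-\frac Id\Big)\Big]=\frac{\Gamma_i(\tau)_0}{d^{\overline{i+1}}}.\tag{S1}$$

For Hermitian $X$ and $p\ge1$,

$$\|d\,u^\dagger X_0u\|_{L^p}\le Cp\|X_0\|_2,\qquad c\|X_0\|_2\le\mathbb E|d\,u^\dagger X_0u|\le\|X_0\|_2.\tag{S2}$$

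To see this, write a standard complex Gaussian vector as $g=\|g\|u$. Then $d\,u^\dagger X_0u=\mathbb E[g^\dagger X_0g\mid u]$, and $g^\dagger X_0g$ is a weighted sum of independent centered exponentials. Jensen's inequality gives the first bound. The second follows by Hölder's inequality from the case $p=4$ and the exact second moment $\frac d{d+1}\|X_0\|_2^2$.

**Lemma S1.** *Let $u_1,\dots,u_n$ be a Haar-random basis of an $n$-dimensional space. Given the basis, let $\xi_1,\dots,\xi_n$ be independent real variables, with the law of $\xi_b$ depending only on $u_b$. Then*

$$\mathbb Ee^{\sum_b\xi_b}\le\prod_b\big(\mathbb Ee^{2\xi_b}\big)^{1/2},\qquad\operatorname{Var}\sum_b\xi_b\le2\sum_b\operatorname{Var}\xi_b.$$

*Proof.* We show $\mathbb E\prod_bf_b(u_b)\le\prod_b\|f_b\|_{L^2}$ for $f_b\ge0$, by the heat-flow method [13]. By approximation we may take the $f_b$ smooth and positive.

Regard $u_b$ as column $b$ of $U\in\mathrm U(n)$. Let $\nabla$ collect the derivatives under right multiplication along the generators $\mathrm iE_{aa}$, $(E_{ab}-E_{ba})/\sqrt2$ and $\mathrm i(E_{ab}+E_{ba})/\sqrt2$. The corresponding Laplacian $\Delta$ is bi-invariant. Hence $g_b=\log(e^{s\Delta}f_b^2)$ still depends only on column $b$, and $\partial_sg_b=\Delta g_b+|\nabla g_b|^2$. Integration by parts gives

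$$\frac{d}{ds}\mathbb Ee^{\frac12\sum g_b}=\frac12\mathbb E\Big[e^{\frac12\sum g_b}\Big(\sum_b|\nabla g_b|^2-\frac12\Big|\sum_b\nabla g_b\Big|^2\Big)\Big]\ge0,$$

because each generator moves at most two columns. Comparing $s=0$ with $s\to\infty$ proves the claim.

The first assertion follows with $f_b=\mathbb E[e^{\xi_b}\mid u_b]$. For the second, apply the first to $\theta(\xi_b-\mathbb E\xi_b)$ with bounded $\xi_b$, compare terms of order $\theta^2$, and approximate in $L^2$. ∎

The usual proof of Bernstein's inequality therefore applies. Suppose $\mathbb E|\xi_b|^p\le p!\,v\,\beta^{p-2}$ for all integers $p\ge2$. An average of $m$ such variables, from one basis or several independent bases, deviates from its mean by at most

$$C\big(\sqrt{vy/m}+\beta y/m\big)\tag{S3}$$

with probability at least $1-2e^{-y}$.

Finally, put $x_b=d\,u_b^\dagger\rho u_b$. Given the basis, the counts $n_b$ are independent Poisson variables with means $\lambda x_b$. Their factorial moments give

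$$\mathbb E[w_{i,b}\mid u_b]=\frac{x_b^i}{i!},\qquad\operatorname{Var}(w_{i,b}\mid u_b)\lesssim\sum_{j=1}^i\lambda^{-j}x_b^{2i-j}.\tag{S4}$$

## S2. Estimation from a single setting

In this section $R_k$ is computed with $B_*$ in place of $B$. We assume $B_*\le d\epsilon^2$. The remaining range $B\le d\epsilon^2<B_*$ is treated at the end of Sec. S3. Our assumption gives

$$\lambda\le1,\qquad K_k:=d\lambda^k\ge R_k/\epsilon^2.$$

Before clipping, $\hat h_i$ has bias $O(1/d)$ and variance $O(1/K_t)$, by Eqs. (S1), (S2), (S4) and Lemma S1. Thus $\hat\alpha_i$ and $\hat p_i$ are bounded and have expected error $O(\epsilon)$.

Let $\mathcal F_k$ be generated by the subspaces spanned by all $t+1$ groups, together with the vectors and counts in groups $0,\dots,k-1$. The quantities $\hat\alpha_i$, $T_k$ and $L_{j,k}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the vectors of group $k$ form a Haar-random basis of their span. Put $\bar M_k=\mathbb E[\hat M_k\mid\mathcal F_k]$.

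### A. Expectation and fluctuation of $\hat M_k$

**Lemma S2.** *For a fixed projector $\Pi$ of rank $n\ge1$,*
$$\mathbb E\|\Pi(\bar M_k-\rho^k)\Pi\|_1\lesssim\epsilon+\sqrt{n/d}.$$

**Lemma S3.** *Let $L$ be Hermitian and let $\Pi$ be a projector of rank at most $n$, both $\mathcal F_k$-measurable. Conditionally on $\mathcal F_k$,*

$$\mathbb E\big|\operatorname{tr}L(\hat M_k-\bar M_k)\big|^2\lesssim\frac{\|L\|_2^2}{K_k},\qquad \mathbb E\|\Pi(\tilde M_k-\bar M_k)\Pi\|\lesssim\epsilon+\sqrt{\frac n{K_k}}+\frac{n_{\max}^k\,n}{K_k}.$$

*Proof of Lemma S2.* Write $T=T_k$, $d'=|\mathcal S_k|$ and $\omega=\rho^{1/2}T\rho^{1/2}$. Both $\|T\|$ and $\|\omega\|_1$ are $O(1)$. Equation (S1), applied within the span of the group, gives $\bar M_k=\sum_i\hat\alpha_{k-i}\bar\Gamma_i$, where

$$\bar\Gamma_i=\big(1+O(1/d)\big)\sum_{l=1}^ih_{i-l}(\omega)\Big[T\rho^{1/2}\omega^{l-1}\rho^{1/2}T-\operatorname{tr}(\omega^l)\frac T{d'}\Big].$$

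After compression by $\Pi$, the last term has trace norm $O(n/d)$.

Lemma S1 and Eq. (S2) give $\mathbb E|\operatorname{tr}A(T-I)|^2\lesssim\|A\|_2^2/d$ for every fixed matrix $A$. Summing over matrix entries gives $\mathbb E\|X(T-I)Y\|_2^2\lesssim\|X\|_2^2\|Y\|_2^2/d$. In particular,

$$\mathbb E\|\Pi(T-I)\rho^{1/2}\|_2\lesssim\sqrt{n/d},\qquad\mathbb E\|\omega-\rho\|_2+\mathbb E|\operatorname{tr}\omega-1|\lesssim d^{-1/2}.$$

The second bound implies $\mathbb E|h_i(\omega)-h_i|\lesssim d^{-1/2}$. In the product $(\Pi T\rho^{1/2})\,\omega^{l-1}(\rho^{1/2}T\Pi)$, replace $T$ by $I$ and $\omega$ by $\rho$, one factor at a time. Using $\|XYZ\|_1\le\|X\|_2\|Y\|\|Z\|_2$, we obtain $\mathbb E\|\Pi(\bar\Gamma_i-\Gamma_i)\Pi\|_1\lesssim\sqrt{n/d}$. Equation (4) and $\mathbb E|\hat\alpha_i-\alpha_i|\lesssim\epsilon$ finish the proof. ∎

*Proof of Lemma S3.* We condition on $\mathcal F_k$ and drop the label $b$. Put $a_L=d\,u^\dagger Lu-\operatorname{tr}(LT_k)$. Equation (S2), within the span of the group, gives $\|a_L\|_{L^p}\lesssim p\|L\|_2$ and $\|x\|_{L^p}\lesssim p$. For $i\le k$, Eq. (S4) gives $\mathbb E[w_i^2\mid u]\lesssim\lambda^{-k}(1+x)^{2k}$. By Cauchy–Schwarz,

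$$\mathbb E\big[w_i^2|a_L|^p\big]\lesssim\lambda^{-k}(Cp\|L\|_2)^p.\tag{S5}$$

The case $p=2$ and Lemma S1 prove the first assertion.

For the second, we first bound the effect of truncation on the mean. For $\theta>0$,

$$\mathbb E[w_i-\tilde w_i\mid u]=\frac{x^i}{i!}\Pr\{\operatorname{Poi}(\lambda x)>n_{\max}-i\}\le x^ie^{(e^\theta-1)x}e^{-\theta(n_{\max}-i)}.$$

For a small constant $\theta$, the right side has $L^2$ norm $O(e^{-\theta n_{\max}})=O(\epsilon)$. Pairing it with $a_{zz^\dagger}$ for unit vectors $z$ shows that $\|\mathbb E\tilde M_k-\bar M_k\|\lesssim\epsilon$.

Next, $\tilde w_i\le(n_{\max}/\lambda)^k$. By Eq. (S5), the variables $\tilde w_ia_{zz^\dagger}$ satisfy the hypothesis of Eq. (S3) with $v\lesssim\lambda^{-k}$ and $\beta\lesssim(n_{\max}/\lambda)^k$. The unit sphere in the range of $\Pi$ has a $1/4$-net of size at most $9^{2n}$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. A union bound gives, with probability at least $1-2e^{-y}$,

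$$\|\Pi(\tilde M_k-\mathbb E\tilde M_k)\Pi\|\lesssim\sqrt{(n+y)/K_k}+n_{\max}^k(n+y)/K_k.\tag{S6}$$

Integrating over $y$ completes the proof. ∎

### B. One compression step

**Lemma S4.** *Let $L$ be Hermitian with support projector $\Pi$. Let $M$ be Hermitian, and put $\eta=\|\Pi(M-\rho^k)\Pi\|$. Within the range of $\Pi$, let $H$ project onto the top $\min\{r,\operatorname{rank}\Pi\}$ eigenvectors of $\Pi M\Pi$. Put $Q=\Pi-H$ and $L'=L-QLQ$. Then $L'$ is supported in $\Pi$, has rank at most $2r$, and satisfies $\|L'\|\le2\|L\|$. For every $l>k$,*

$$|\operatorname{tr}(L-L')\rho^l|\le\|L\|\big((r+1)^{-k}+2\eta\big).$$

*Proof.* The rank bound follows from $L'=HL+QLH$. The support and norm bounds are immediate. Assume $Q\ne0$, and let $\mu_{r+1}$ denote the $(r+1)$-th largest eigenvalue. Weyl's inequality and interlacing give

$$\|Q\rho^kQ\|\le\mu_{r+1}(M|_\Pi)+\eta\le\mu_{r+1}(\rho^k)+2\eta\le(r+1)^{-k}+2\eta.$$

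Since $|\operatorname{tr}(QLQ\rho^l)|\le\|L\|\operatorname{tr}(Q\rho^{k+1})$, Eq. (2) proves the claim. ∎

### C. Proof of Theorem 1(a)

Let $d_j=\operatorname{rank}\Pi_j$. We have $\sum_j2^{-j}d_j\le B$ on $\mathcal O_1(B)$, and $\sum_j4^{-j}d_j\le B$ on $\mathcal O_2(B)$. In either case, Cauchy–Schwarz and $2^j\le2/\epsilon$ give

$$\sum_j2^{-j}\sqrt{d_j}\lesssim\sqrt{B_*},\qquad n_{\max}\sum_j2^{-j}d_j\lesssim B_*/\epsilon.\tag{S7}$$

By Lemma S4, $L_{j,k}$ is supported in $\Pi_j$ and has norm $O(2^{-j})$. Its rank is at most $d_{j,k}$, where $d_{j,1}=d_j$ and $d_{j,k}=\min\{d_j,2\epsilon^{-1/(k-1)}\}$ for $k\ge2$. Hence

$$\Big\|\sum_jL_{j,k}\Big\|_2\lesssim\sum_j2^{-j}\sqrt{d_{j,k}}\lesssim\sqrt{R_k}.\tag{S8}$$

The eigenvalues omitted in Step 4 contribute at most $\epsilon$ to the error, and $a\hat p_k$ has expected error $O(\epsilon)$. Three other contributions remain.

*Fluctuation.* By Lemma S3 and Eq. (S8), replacing $\hat M_k$ by $\bar M_k$ changes the output by $O(\sqrt{R_k/K_k})=O(\epsilon)$ in expectation.

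*Bias.* By Lemma S2 and Eq. (S7), replacing $\bar M_k$ by $\rho^k$ costs at most

$$C\sum_j2^{-j}\,\mathbb E\|\Pi_j(\bar M_k-\rho^k)\Pi_j\|_1\lesssim\epsilon+\sqrt{B_*/d}\lesssim\epsilon.$$

Only the fixed projectors $\Pi_j$ enter here, so the dependence between $L_{j,k}$ and $\bar M_k$ is harmless.

*Compression.* By Lemmas S2–S4, step $k$ changes each target of higher order, in expectation, by at most a constant times

$$\epsilon+\sqrt{B_*/d}+\sqrt{R_k/K_k}+\frac{n_{\max}^k}{K_k}\sum_j2^{-j}d_{j,k}.$$

For $k=1$, the last term is $O(\epsilon)$ by Eq. (S7). For $k\ge2$, we have $d_{j,k}\le2/\epsilon$, so the sum is $O(\sqrt{R_k/\epsilon})$ by Eq. (S8). The last term is then $O(n_{\max}^k\epsilon^{3/2})=O(\epsilon)$.

Every output therefore has expected error $O(\epsilon)$. Markov's inequality and a union bound finish the proof. ∎

## S3. Estimation with fewer settings

### A. Collision estimators with a reference state

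**Lemma S5.** *Let $\sigma$ be a known state and $O\in\mathcal O_2(B)$. One random basis, measured a Poisson number of times with mean $\lambda d$, gives unbiased estimates of $h_i$ and $\operatorname{tr}(O_0\Gamma_i)$ for all $i\le t$, with variances*

$$O\Big(\frac Bd\big(\lambda^{-1}+\lambda^{-t}+\|\rho-\sigma\|_2^2\big)\Big).$$

*Proof.* Put $y_b=d\,u_b^\dagger\sigma u_b$ and consider

$$\frac1d\sum_b\Big(w_{i,b}-\frac{y_b^i}{i!}\Big)a_b,\qquad\text{with }a_b=1\text{ or }a_b=d\,u_b^\dagger O_0u_b.$$

By Eq. (S1), its mean is a known factor of order one times $h_i-h_i(\sigma)$ or $\operatorname{tr}O_0(\Gamma_i-\Gamma_i(\sigma))$, respectively. Rescale it and add the known term for $\sigma$.

One summand has variance at most $\mathbb E[\operatorname{Var}(w_i\mid u)a^2]+\mathbb E[(x^i-y^i)^2a^2]$. Moreover, $|x^i-y^i|\le i(x+y)^{i-1}|d\,u^\dagger(\rho-\sigma)u|$. Hölder's inequality, Eqs. (S2) and (S4), and Lemma S1 give the result. ∎

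### B. Learning the reference state

**Lemma S6.** *Let $1\le s\le d$ be an integer. Measure $m\ge C_1s$ independent Haar-random bases, each with Poisson mean $\lambda d$. Let $\sigma$ minimize over states the convex loss*

$$\frac1{md}\sum_b\big|n_b/\lambda-d\,u_b^\dagger\sigma u_b\big|,$$

*where the sum covers all $md$ vectors. With any prescribed constant probability less than one,*
$$\|\sigma-\rho\|_2\lesssim\lambda^{-1/2}+s^{-1/2}\mathbf 1\{s<d\}.$$

*Proof.* Define the seminorms $f(X)=\frac1{md}\sum_b|d\,u_b^\dagger X_0u_b|$ and $\bar f=\mathbb Ef$. By Eq. (S2), $c\|X_0\|_2\le\bar f(X)\le\|X\|_2$. Put $\eta=c/16$.

Let $\mathcal K$ consist of the Hermitian matrices of rank at most $s$ and unit Hilbert–Schmidt norm. Covering their eigenvector isometries in operator norm and their eigenvalue lists in Euclidean norm gives an $\eta$-net of size $e^{O(ds)}$. For large $C_1$, Eq. (S3) shows that $|f-\bar f|\le\eta$ on the net, with the required probability.

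The difference between a point of $\mathcal K$ and its nearest net point splits into two Hermitian matrices of rank at most $s$ and norm at most $\eta$. Thus $\sup_{\mathcal K}f\le1+\eta+2\eta\sup_{\mathcal K}f$. It follows that $f\le3$ and $|f-\bar f|\le8\eta$ throughout $\mathcal K$.

Split $X=\sigma-\rho$ as $X_1+X_2+\cdots$, taking $s$ eigenvalues at a time in decreasing order of modulus. Since $\|X_{i+1}\|_2\le\|X_i\|_1/\sqrt s$, the tail $\gamma=\sum_{i\ge2}\|X_i\|_2$ is at most $2/\sqrt s$. It vanishes if $s=d$. The triangle inequality gives

$$c\|X\|_2\le\bar f(X)\le f(X)+8\eta\|X\|_2+4\gamma.$$

By minimality, $f(X)$ is at most twice the loss at $\rho$. That loss has expectation at most $\lambda^{-1/2}$. Absorb the term $8\eta\|X\|_2$ and apply Markov's inequality. ∎

### C. Proof of Theorem 1(b)

For $\Xi\ge1$, take $s=\min\{d,\lceil\sqrt\Xi\rceil\}$, $m=\lceil C_1s\rceil$ and $\lambda=2\Xi/s\ge1$. If $s<d$, then $1/s\le2/\lambda$. Lemma S6 therefore gives $\|\sigma-\rho\|_2^2\lesssim1/\lambda$ in all cases.

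Average the estimates of Lemma S5 over $m$ further bases. Conditionally on such a $\sigma$, their variances are $O(B/(dm\lambda))=O(\epsilon^2)$. Chebyshev's inequality and Eq. (4) give every $p_k$ and $\operatorname{tr}(O_0\rho^k)$, hence every $\operatorname{tr}(O\rho^k)$, within $O(\epsilon)$. We used $2m$ bases, all chosen in advance, and $2m\lambda d=O(B/\epsilon^2)$ copies on average. ∎

In the range $B\le d\epsilon^2<B_*$ left over from Sec. S2, apply Lemma S5 to one basis with $\lambda=1$ and $\sigma=I/d$. This gives error $O(\epsilon)$ with $O(d)=O(N_*(B_*))$ copies, and completes part (a).

## S4. Proof of Proposition 1

*(i)* The means and second moments in Lemma S5 involve polynomials of degree at most $2t+2$ in the unitary and in its conjugate. That lemma therefore holds for the design, as does the second part of Eq. (S2).

We replace Lemma S6 by multiplicative updates, following the idea of Ref. [12]. Put $m=\lceil\sqrt{\Xi\log d}\rceil$, $\lambda=\sqrt{\Xi/\log d}$ and $\eta=\sqrt{(\log d)/m}\le1$. Using the $j$-th basis and its counts, define

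$$\sigma_j\propto\exp\Big(\eta\sum_{i<j}Z_i\Big),\qquad Z_j=\sum_b\operatorname{sgn}\big(n_b/\lambda-d\,u_b^\dagger\sigma_ju_b\big)\,u_bu_b^\dagger.$$

For $\|Z_j\|\le1$, the matrix multiplicative weights bound [15] states that $\sum_{j\le m}\operatorname{tr}Z_j(\rho-\sigma_j)\le\eta m+(\log d)/\eta$. On the other hand,

$$\operatorname{tr}Z_j(\rho-\sigma_j)\ge\sum_b|u_b^\dagger(\rho-\sigma_j)u_b|-\frac2d\sum_b|n_b/\lambda-x_b|.$$

The right side has expectation at least $c\,\mathbb E\|\rho-\sigma_j\|_2-2\lambda^{-1/2}$. Hence the average $\sigma$ of the $\sigma_j$ satisfies $\mathbb E\|\rho-\sigma\|_2\lesssim\lambda^{-1/2}$. Since $m\lambda=\Theta(\Xi)$, the argument of Sec. S3 C applies.

*(ii)* Run Algorithm 1 with $\hat M_k$ in place of $\tilde M_k$, and include $V$ in $\mathcal F_k$. All means and variances used in Sec. S2 keep their Haar values. Only the operator-norm estimate needs a new proof.

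Put $X=\Pi(\hat M_k-\bar M_k)\Pi$. After averaging over the counts, $\operatorname{tr}X^p$ is a polynomial of degree at most $p(t+1)$ in $V_k$ and in its conjugate. Thus

$$\mathbb E\|X\|\le(\mathbb E\operatorname{tr}X^p)^{1/p}\le d^{1/p}\big(\mathbb E_{\rm Haar}\|X\|^p\big)^{1/p}.$$

Under Haar measure, $\Pr\{n_b>y\}\lesssim e^{-\theta y}$. Also $\lambda\ge1/d$. Truncating at $n_{\max}=C\log^2d$ therefore changes each weight by $O(d^{-3})$ in $L^p$, and changes $X$ by $O(d^{-2})$. Equation (S6) now yields

$$\mathbb E\|X\|\lesssim\epsilon+d^{1/p}\operatorname{polylog}(d)\big(\sqrt{n/K_k}+n/K_k\big).$$

Multiplying $\lambda$ by $d^{2/p}\operatorname{polylog}d$ restores the bound of Lemma S3 with the original $K_k$. If this would make $\lambda>1$, use Lemma S5 with $\lambda=1$ and $\sigma=I/d$ instead. ∎

## S5. Lower bounds

### A. Measurement model and proof overview

We construct two distributions on pairs $(\rho,O)$. Under each, with probability at least $0.99$, the target lies within $\epsilon/2$ of a fixed center. The two centers are at least $4\epsilon$ apart. A successful estimator then forces the total variation distance (TV) between the two laws of its input to exceed $0.3$. Our bounds hold for every fixed list of POVMs, so they also hold after averaging over the protocol's randomness.

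Let $\mu$ be the law of the outcomes on the state $I/d$. If the $i$-th outcome has effect $E$, put $Y_i=E/\operatorname{tr}E-I/d$. Under $\mu$ the $Y_i$ are independent, and completeness of the POVM gives

$$\mathbb E_\mu Y_i=0,\qquad\mathbb E_\mu Y_i^2\le I/d,\qquad\mathbb E_\mu\|Y_{i_1}\cdots Y_{i_j}\|_2^2\le d^{1-j}\tag{S9}$$

for distinct indices.

Our states have the form $\rho=(I+W_0)/d$, with $W\ge0$ and $\operatorname{tr}W\le d/2$. Then $\rho\ge I/(2d)$, and outcome $i$ has density $\ell_i=1+\operatorname{tr}(Y_iW)\ge1/2$ relative to $\mu$. For a tuple $\mathbf i=(i_1,\dots,i_j)$ of distinct indices, write $Y_{\mathbf i}=Y_{i_1}\cdots Y_{i_j}$ and $F_{\mathbf i}=\prod_{i\notin\mathbf i}\ell_i$. Put $F=\prod_i\ell_i$.

**Lemma S7.** *For such a state, $j\le t$, and a matrix $Z$ independent of the outcomes,*

$$\mathbb E_\mu\Big|\sum_{|\mathbf i|=j}\operatorname{tr}(Y_{\mathbf i}Z)F_{\mathbf i}\Big|\lesssim\Big(\sum_{|\mathbf i|=j}\mathbb E_\mu|\operatorname{tr}(Y_{\mathbf i}Z)|^2\Big)^{1/2}.$$

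*Proof.* Under the product law $F\,d\mu$, the matrices $Y_i/\ell_i$ are independent and centered. The terms $\operatorname{tr}(Y_{\mathbf i}Z)F_{\mathbf i}/F$ with different index sets are therefore orthogonal. Apply Cauchy–Schwarz under this law, using $\ell_i\ge1/2$ and the fact that each set has $j!$ orderings. ∎

Let $G$ be a $d\times q$ standard complex Gaussian matrix. Whenever $\operatorname{tr}Z\operatorname{tr}X=0$,

$$\mathbb E_G|\operatorname{tr}(ZGXG^\dagger)|^2=\|Z\|_2^2\|X\|_2^2,\qquad\mathbb E_G[\operatorname{tr}(ZGXG^\dagger)f]=\mathbb E_G[\mathcal Df].\tag{S10}$$

Here $f$ is smooth with compact support, and $\mathcal D=\sum_{a,b}(ZGX)_{ab}\,\partial/\partial G_{ab}$. Thus $\mathcal DG=ZGX$ and $\mathcal DG^\dagger=0$. The second identity is Gaussian integration by parts. It only integrates over columns $b$ of $G$ for which column $b$ of $X$ is nonzero. It therefore also holds conditionally on any of the other columns.

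Fix a smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\chi$ and $\chi'$ denote its value and derivative at $\|G\|_2^2/(dq)$. Our prior is the Gaussian law reweighted by $\chi/\mathbb E_G\chi$. Markov's inequality shows that this weight is at most $2$.

### B. Proof of Theorem 2

*The term $k=1$.* Let $O$ be a Haar-random projector of rank $r=\lfloor\min\{B,d/2\}\rfloor$. Take $W=\theta dO/r$ with $\theta\in\{0,8\epsilon\}$. The two values of $\operatorname{tr}(O\rho)=r/d+\theta(1-r/d)$ differ by at least $4\epsilon$. For traceless Hermitian $Y$,

$$\mathbb E_O(\operatorname{tr}YO)^2=\frac{r(d-r)}{d(d^2-1)}\|Y\|_2^2\le\frac r{d^2}\|Y\|_2^2.\tag{S11}$$

The relative entropy between the two laws is at most $\sum_i\mathbb E_O\mathbb E_\mu(\ell_i-1)^2\le64\epsilon^2N/r$. Pinsker's inequality gives $N=\Omega(B/\epsilon^2)$.

*A path of small matrices.* Fix $2\le k\le t$ and a unit vector $e\in\mathbb R^k$. Consider real symmetric matrices $A$ for which $e,Ae,\dots,A^{k-1}e$ is a basis. Define $v(A)$ by

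$$v^{\mathsf T}A^je=\delta_{j,k-1},\qquad0\le j\le k-1.\tag{S12}$$

Start from a positive definite such matrix of norm less than $1/(12k)$, and solve the smooth differential equation $\dot A=ev^{\mathsf T}+ve^{\mathsf T}$. The solution $A_\theta$ keeps these properties on an interval $[-\theta_0,\theta_0]$ depending only on $k$. Write $v_\theta=v(A_\theta)$. By Eq. (S12), $\frac d{d\theta}e^{\mathsf T}A_\theta^ke=2$.

Put

$$r=\big\lfloor\min\{B,(\theta_0/(2\epsilon))^{1/(k-1)}\}\big\rfloor=\Theta(R_k),\qquad\theta_1=2\epsilon r^{k-1}\le\theta_0.$$

We may assume $r\le c\,d\epsilon^2$ for a small constant $c$, since otherwise the $k$-th term of Eq. (3) is $O(B/\epsilon^2)$. That term is then $O(d)$, so we may also assume $N\le d$.

With $q=2kr$, define

$$\Lambda=\frac1r(A_\theta\oplus A_{-\theta})\otimes I_r,\qquad X=\frac1r\big(ev_\theta^{\mathsf T}\oplus(-ev_{-\theta}^{\mathsf T})\big)\otimes I_r,\qquad J=(e\oplus0)\otimes I_r.$$

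Take $e$ to be a coordinate vector, so that $GJ$ consists of $r$ columns of $G$. We have $\dot\Lambda=X+X^\dagger$, and Eq. (S12) gives

$$X\Lambda^{j-1}J=0\ \ (1\le j<k),\qquad\operatorname{tr}(X\Lambda^{j-1})=0,\quad\|X\Lambda^{j-1}\|_2^2\lesssim r^{1-2j}\ \ (1\le j\le k).\tag{S13}$$

Let $W=G\Lambda G^\dagger$. On the support of $\chi$, we have $\operatorname{tr}W\le3dq\|\Lambda\|\le d/2$. Let $O$ project onto the range of $GJ$. We give $GJ$ itself to the estimator after the measurements.

*Separation.* Put $\mathcal G=G^\dagger G/d$. With prior probability at least $0.99$, we have $\|\mathcal G-I\|\lesssim\sqrt{r/d}$, by the standard singular-value bound for Gaussian matrices [14, Sec. 4.6]. Since $\|\rho-W/d\|\le1/d$, on this event

$$\begin{aligned}\operatorname{tr}(O\rho^k)&=\operatorname{tr}\big[\mathcal GJ(J^\dagger\mathcal GJ)^{-1}J^\dagger\mathcal G\,\Lambda(\mathcal G\Lambda)^{k-1}\big]+O(r/d)\\&=r^{1-k}e^{\mathsf T}A_\theta^ke+O(\sqrt{r/d}).\end{aligned}$$

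For small $c$, the error is at most $\epsilon/2$. The centers at $\theta=0$ and $\theta=\theta_1$ differ by $4\epsilon$.

*Indistinguishability.* Let $\mathbb E'$ denote Gaussian expectation over the unrevealed columns. Relative to $\mu$ and the Gaussian law of $GJ$, the estimator's input has density $P_\theta=\mathbb E'[\chi F]/\mathbb E_G\chi$. Put

$$\Psi_j=\sum_{|\mathbf i|=j}\operatorname{tr}\big(Y_{\mathbf i}GX\Lambda^{j-1}G^\dagger\big)F_{\mathbf i}.$$

Then $\partial_\theta P_\theta=2\operatorname{Re}\mathbb E'[\chi\Psi_1]/\mathbb E_G\chi$.

For $j<k$, Eq. (S13) allows us to integrate each term of $\Psi_j$ by parts with $GJ$ held fixed. The derivative of a remaining factor $\ell_i$ is $\operatorname{tr}(Y_iY_{\mathbf i}GX\Lambda^jG^\dagger)$. Therefore

$$\mathbb E'[\chi\Psi_j]=\mathbb E'[\chi\Psi_{j+1}]+\frac1{dq}\mathbb E'[\chi'\Psi_j].$$

Lemma S7 and Eqs. (S9), (S10) and (S13) give

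$$\mathbb E_G\big[\mathbf 1_{\operatorname{supp}\chi}\,\mathbb E_\mu|\Psi_j|\big]\lesssim\big(N^jd^{1-j}r^{1-2j}\big)^{1/2}.$$

Since $N\le d$, the terms containing $\chi'$ contribute $O(d^{-1/2})$ in total. Integrating $\|\partial_\theta P_\theta\|_{L^1}$ over $[0,\theta_1]$ yields

$$\mathrm{TV}\lesssim\theta_1\big(N^kd^{1-k}r^{1-2k}\big)^{1/2}+d^{-1/2}\lesssim\Big(\frac{\epsilon^2N^k}{r\,d^{k-1}}\Big)^{1/2}+d^{-1/2}.$$

For large $d$, this forces $N=\Omega\big(d^{1-1/k}(R_k/\epsilon^2)^{1/k}\big)$. Taking the maximum over $k$ proves the theorem. ∎

### C. Proof of Theorem 3

The protocol has at most $D=N_U2^{n_a}d$ distinct effects. Thus all possible $Y_i$ lie in a real space $\mathcal L$ of traceless Hermitian matrices, of dimension at most $D$.

Let $O$ again be a Haar-random projector of rank $r=\lfloor\min\{B,d/2\}\rfloor$. Draw $G$ independently from the prior, reveal none of its columns, and take

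$$q=\Big\lceil\sqrt{N/d}+\frac{Cr}{d^2\epsilon^2}\Big\rceil,\qquad W=\frac{\theta d}rO+\frac{GG^\dagger}{12q},\qquad0\le\theta\le8\epsilon.$$

Then $\operatorname{tr}W\le d/2$ for small $\epsilon$, and

$$\operatorname{tr}(O\rho)=\frac rd+\theta\Big(1-\frac rd\Big)+\frac{\operatorname{tr}(O_0GG^\dagger)}{12qd}.$$

By Eq. (S10), the last term has second moment $O(r/(qd^2))$. For large $C$, its modulus is at most $\epsilon/2$ with probability at least $0.99$. The two endpoints therefore have the required separation.

Let $Z$ be the orthogonal projection of $dO/r$ onto $\mathcal L$. Then $\partial_\theta\ell_i=\operatorname{tr}(Y_iZ)$, and Eq. (S11) gives $\mathbb E_O\|Z\|_2^2\le D/r$. Apply Eq. (S10) with $X=I$ and $f=\chi F$, and rearrange:

$$\partial_\theta\mathbb E_G[\chi F]=12\,\mathbb E_G\Big[\Big(\chi-\frac{\chi'}{dq}\Big)\operatorname{tr}(ZGG^\dagger)F\Big]-\mathbb E_G\Big[\chi\sum_i\operatorname{tr}\Big(Y_iZ\Big(\frac{GG^\dagger}q-I\Big)\Big)F_i\Big].$$

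Since $\mathbb E_\mu F=1$, the first term has $L^1(\mu)$ norm $O(\sqrt q\,\|Z\|_2)$. In the second term, the $i$-th trace has Gaussian second moment $\|Y_iZ\|_2^2/q$. By Lemma S7 and Eq. (S9), that term has $L^1(\mu)$ norm $O(\sqrt{N/(dq)}\,\|Z\|_2)$.

Our choice of $q$ ensures $N/(dq)\le q$. Integrating over $\theta$ and averaging over $O$ gives $\mathrm{TV}\lesssim\epsilon\sqrt{qD/r}$. Consequently,

$$D\gtrsim\frac r{\epsilon^2q}\gtrsim\min\Big\{\frac B{\epsilon^2}\sqrt{\frac dN},\ d^2\Big\}.$$

Dividing by $d$ proves the theorem. ∎
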